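\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\train}{train}
\DeclareMathOperator{\test}{test}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\takeaway}[2]{\begin{center}\fbox{\parbox{0.75\linewidth}{\textbf{#1 Takeaway:} \textit{#2}}}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Every attention kernel that fits the data \\ learns integral geometry at the optimal rate}
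\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral kernels modeled on attention learn Radon and ray transforms from few examples, but the known rates for these transforms concern other estimators.
We prove that a single property of attention, the nonnegativity of its weights, is enough for data-efficiency.
Suppose the unknown operator integrates over $k$-dimensional fibers in the unit ball of $\RR^n$, and the training inputs are $J$ Mat\'ern fields of smoothness $\nu<2$.
With probability exponentially close to one, \emph{every} nonnegative kernel that fits the data has test error $O((n/J)^{1/2+\nu/k})$.
The constant does not depend on $n$, on the size of the network, or on how it was trained.
The fibers may be merely Lipschitz and may vary arbitrarily from one measurement to the next.
Over this class the rate is optimal in both $n$ and $J$, whereas learners that are linear in the data suffer from the curse of dimensionality.
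For advection, where $k=0$, the error decays exponentially in $J/n$.
We also show that noisy data requires no regularization, and that gradient flow trains a softmax kernel to the optimal rate from any initialization.
\end{abstract}

\medskip

\noindent Operators from physics can often be learned from a small number of input-output pairs.
For elliptic equations, this is explained by the low-rank structure of the Green's function away from the diagonal~\cite{boulle}.
In tomography and transport the kernel is singular along an unknown set, and finding that set is part of the problem.

Roddenberry, Tzou, Dokmani\'c, de Hoop, and Baraniuk~\cite{source} initiated the study of this problem for double fibration transforms.
They give a superalgebraic rate for an $\ell_1$ decoder in a Gabor frame, assuming $C^\infty$ geometry and the Bolker condition.
They then introduce levelset and softmax integral kernels, which resemble cross-attention, and find that levelset kernels trained on a few dozen Mat\'ern fields far outperform the pseudoinverse.
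Their stated aim is a theory of deep learning methods for such operators, and two questions stand in its way.
First, the rate is not about the trained networks, so it does not tell us why they generalize.
Second, a superalgebraic rate under $C^\infty$ hypotheses leaves the dimension inside unspecified constants, so it does not tell us how the number of samples depends on the dimension.

We answer both questions.
Any nonnegative kernel with small training error has small test error, at a rate whose exponent involves only the dimension $k$ of the fibers (Theorem~\ref{thm:main}).
For inputs of smoothness $\nu<2$, resolving the operator to a length scale $h$ takes $O(nh^{-k})$ samples.
No learner can do with fewer, and linear learners need essentially $h^{-n}$ (Theorem~\ref{thm:lower}).
The guarantee extends to rougher test distributions (Corollary~\ref{cor:ood}) and to noisy data (Theorem~\ref{thm:noise}), and it is attained by gradient flow on the mean-squared error (Theorem~\ref{thm:flow}).

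The proof makes no use of the complexity of the model.
Instead, it uses the fact that a nonnegative kernel can only \emph{overestimate} the true kernel away from the fibers.
Errors of one sign cannot cancel, so they are visible in the data.
What remains is an error near a $k$-dimensional set, which has few degrees of freedom.

\section{Learning with Positive Kernels}

Let $X$ be the closed unit ball of $\RR^n$, and let the measurement domain $Y$ be any set.
A \emph{positive kernel} is an operator
\begin{equation*}
Lu(y)=\int_X u(x)\,d\rho_y(x),\qquad u\in C(X),
\end{equation*}
where each $\rho_y$ is a finite nonnegative Borel measure.

\begin{example}[Attention Kernels]
For a score function $F(y,x)$ and a weight $w(y)>0$, the operator
\begin{equation}\label{eq:attention}
Lu(y)=w(y)\frac{\int_X e^{F(y,x)}u(x)\,dx}{\int_X e^{F(y,x)}\,dx}
\end{equation}
is a positive kernel.
The levelset kernel of~\cite{source} has $F=-\lambda|f|^2$ and the softmax kernel has $F=\lambda f$, where $f$ is built from neural networks.
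Positivity is preserved by replacing the integrals with sums over a grid, by averaging several heads, and by composing several layers.
\end{example}

As in the experiments of~\cite{source}, the training inputs $u_1,\dots,u_J$ are independent Mat\'ern fields.
The Mat\'ern field of smoothness $\nu>0$ is the centered Gaussian field with continuous paths and covariance
\begin{equation}\label{eq:matern}
\kappa_\nu(x,x')=\int_0^\infty e^{-t|x-x'|^2}m_\nu(t)\,dt,
\qquad
m_\nu(t)=\frac{t^{-\nu-1}e^{-1/(4t)}}{4^\nu\Gamma(\nu)}.
\end{equation}
This is the usual function $2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$ of $r=|x-x'|$.
The field has unit variance, and its law along a line is the same in every dimension.

For a target operator $R$, we measure errors separately at each $y\in Y$:
\begin{equation*}
\train(L,y)^2=\frac1J\sum_{j=1}^J|Lu_j(y)-Ru_j(y)|^2,
\qquad
\test_\beta(L,y)^2=\EE_u|Lu(y)-Ru(y)|^2,
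\end{equation*}
where $u$ is a fresh Mat\'ern field of smoothness $\beta$.
The case $\beta=\nu$ is the in-distribution error.
These are also worst-case errors, since $\sup_y\test_\beta(L,y)$ is the operator norm of $L-R$ from the reproducing kernel Hilbert space of $\kappa_\beta$ to the bounded functions on $Y$.

Rates for linear operator learning are known for operators diagonal in a given basis~\cite{dehoop}, for pseudodifferential operators~\cite{chen1}, and for bounded maps between Sobolev spaces~\cite{chen2}.
Each uses an estimator built for its class.
A single random experiment can identify an unknown from a finite-dimensional family~\cite{alberti}, but neither our targets nor our models form such a family.

The idea that positivity can replace regularization comes from the recovery of sparse vectors~\cite{bruckstein,donohotanner,slawski} and of finitely many point sources~\cite{kurmanbek}.
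The measures considered here are generally not sparse, and they are not determined by finitely many samples.
Compressive learning~\cite{gribonval,vayer} recovers measures from random moments by searching within a prescribed model set, whereas our estimate ranges over all nonnegative measures.
The closest precedent for our proof is the work of Indyk and Price~\cite{indykprice}, who reduce sparse recovery in the earth mover distance to the tree models of~\cite{model}.
We borrow the counting of trees from that line of work.

\section{Geometric Integral Operators}

We require only that the fibers and their measures be at most $k$-dimensional at every scale.
Balls are closed, and a set is \emph{$r$-separated} if its points are at distance at least $r$ from one another.

\begin{definition}\label{def:regular}
Let $k\geq0$ be an integer and let $A\geq1$.
A nonempty closed set $G\subset X$ and a nonnegative measure $\mu$ supported on $G$ form a \emph{$(k,A)$-regular fiber} if, for all $x\in\RR^n$ and $0<r\leq s$,
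\begin{enumerate}[label=(\alph*)]
\item every $r$-separated subset of $G\cap B(x,s)$ has at most $A(s/r)^k$ points;\label{item:pack}
\item $\mu(B(x,r))\leq Ar^k$.\label{item:mass}
\end{enumerate}
The class $\mathcal{R}(k,A)$ consists of the operators $Ru(y)=\int_{G_y}u\,d\mu_y$ such that $(G_y,\mu_y)$ is $(k,A)$-regular for every $y\in Y$.
\end{definition}

\begin{example}[Double Fibration Transforms]
Suppose each fiber is covered by a bounded number of graphs of $1$-Lipschitz maps over $k$-planes, and $\mu_y$ has a bounded nonnegative density.
Then $R\in\mathcal{R}(k,A)$, where $A$ depends on $k$ and these two bounds but not on $n$.
This includes every double fibration transform of codimension $n-k$ with a compact incidence relation and a positive smooth measure, with or without the Bolker condition.
\end{example}

\begin{example}[Ray Transforms]
The Euclidean ray transform belongs to $\mathcal{R}(1,3)$ in every dimension.
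Geodesic ray transforms of smooth nontrapping metrics on $X$ also have $k=1$, and conjugate points are allowed.
The same holds for rays that reflect or refract a bounded number of times.
\end{example}

\begin{example}[Advection]
For any map $\varphi:Y\to X$, the pullback $Ru=u\circ\varphi$ belongs to $\mathcal{R}(0,1)$.
The map need not be continuous, so the class does not change when a flow is run for a long time.
\end{example}

\section{Data-Efficiency from Positivity}

Fix $y$ and write $\sigma=\rho_y-\mu_y$ for the error in the kernel.
With $\sigma(u)=\int u\,d\sigma$, the test and training errors are
\begin{equation*}
\|\sigma\|_\beta^2=\iint\kappa_\beta(x,x')\,d\sigma(x)\,d\sigma(x'),
\qquad
\|\sigma\|_{\mathrm{tr}}^2=\frac1J\sum_{j=1}^J\sigma(u_j)^2.
\end{equation*}
The second vanishes on a subspace of codimension at most $J$, so it cannot control the first for general $\sigma$.
What we know in addition is that $\sigma\geq0$ away from $G_y$.

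\subsection{Localization}

The following lemma shows that mass placed away from the fiber contributes to the test error, whatever happens on the fiber itself.

\begin{lemma}[Localization]\label{lem:local}
Let $G\subset X$ be a nonempty closed set satisfying condition~\ref{item:pack}, and let $\sigma$ be a finite signed measure on $X$ that is nonnegative on $X\setminus G$.
Let $W_a\subset X$ be finitely many disjoint Borel sets with $W_a\subset B(z_a,4r_a)$ and $\dist(W_a,G)\geq r_a$, where $r_a\in\{1,\frac12,\frac14,\dots\}$.
Then, for every $\nu>0$,
\begin{equation*}
\sum_a r_a^{2\nu}\sigma(W_a)^2\leq C\|\sigma\|_\nu^2,
\end{equation*}
where $C$ depends only on $(\nu,k,A)$.
\end{lemma}

Testing $\sigma$ against bump functions in $\RR^n$ would give a constant that depends on $n$.
We avoid this by bounding $\|\sigma\|_\nu$ from below by an average of Sobolev norms of random projections of $\sigma$ to $\RR^{2k+2}$.
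Most such projections keep a given point away from the fiber, so the bump functions can be built in dimension $2k+2$.

\subsection{Generalization}

Put $\alpha=\nu+k/2$ and $n_\nu=n^{\max\{1,\lfloor\nu\rfloor\}}$, so that $n_\nu=n$ for $\nu<2$.

\begin{theorem}\label{thm:main}
Let $\nu>0$, $k\geq0$, and $A\geq1$.
There are constants $c,C>0$, depending only on $(\nu,k,A)$, with the following property.
Let $u_1,\dots,u_J$ be independent Mat\'ern fields of smoothness $\nu$, with $J\geq Cn_\nu$, and put
\begin{equation}\label{eq:resolution}
h=\begin{cases}(n_\nu/J)^{1/k},&k\geq1,\\ \exp(-cJ/n_\nu),&k=0.\end{cases}
\end{equation}
Then, with probability at least $1-e^{-J/64}$,
\begin{equation*}
\test_\nu(L,y)\leq\max\big\{2\train(L,y),\;Ch^{\alpha}\big\}
\end{equation*}
simultaneously for all $R\in\mathcal{R}(k,A)$, all positive kernels $L$, and all $y\in Y$.
\end{theorem}

For $k\geq1$ and $\nu<2$, the second term is $C(n/J)^{1/2+\nu/k}$.
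For example, take a ray transform and $\nu=3/2$.
Every attention kernel that interpolates the data then has mean-squared test error at most $C(n/J)^4$.
The width and depth of the networks, the scale $\lambda$, the grid, and the dimension of $Y$ affect the bound only through the training error, which is observed.
The learner does not need to know $k$, $A$, or $\nu$.

\takeaway{First}{A nonnegative kernel cannot overfit a geometric integral operator.}

The number $h$ is the length scale to which the geometry has been learned.

\begin{corollary}\label{cor:ood}
On the event of Theorem~\ref{thm:main}, suppose $\train(L,y)\leq h^\alpha$.
Then, for all $0<\beta\leq\nu$ and $r>0$,
\begin{equation*}
\test_\beta(L,y)\leq C_\beta h^{\beta+k/2},
\qquad
\rho_y\{x:\dist(x,G_y)>r\}\leq C(h/r)^{\alpha},
\end{equation*}
where $C_\beta$ depends only on $(\beta,\nu,k,A)$.
\end{corollary}

The first bound covers test inputs that are rougher than any seen in training.
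The second shows that the attention weights concentrate in a tube of width comparable to $h$ around the true fiber, which supports reading the incidence relation off a trained model.

\begin{remark}
Theorem~\ref{thm:main} and \cite[Theorem~1]{source} do not imply one another.
The latter obtains faster decay in $J$ from $C^\infty$ geometry, for a specific decoder, with errors averaged against Gabor atoms on $Y$.
Ours applies to the trained architecture, holds at each $y$, allows rough geometry, and is explicit in $n$.
\end{remark}

\section{Optimality and the Cost of Linearity}

A \emph{learner} is any rule that produces a predictor $\widehat R$ from the data $\{u_j,Ru_j\}_{j=1}^J$.
We call it \emph{linear} if $\widehat Ru(y)=\sum_j b_j(u,y)Ru_j(y)$, where the coefficients may depend on the training inputs and nonlinearly on $u$, but not on the training outputs.
The pseudoinverse, ridge regression, and regression with a scalar kernel on the input space are all linear.

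\begin{theorem}\label{thm:lower}
Let $1\leq k<n\leq J$, $\beta>0$, $A\geq4^k$, and $y\in Y$.
Let $u_1,\dots,u_J$ be arbitrary continuous functions on $X$.
The following hold with a constant $c>0$ depending only on $(\beta,k)$.
\begin{enumerate}[label=(\roman*)]
\item For every learner, there is an $R\in\mathcal{R}(k,A)$ with $\test_\beta(\widehat R,y)\geq c\,(n/J)^{1/2+\beta/k}$.\label{item:all}
\item For every linear learner, there is an $R\in\mathcal{R}(k,A)$ with $\test_\beta(\widehat R,y)\geq c\,\big(J^{1/n}\sqrt{\log 2J}\big)^{-\beta-k/2}$.\label{item:linear}
\item If $\mu_y$ is the surface measure of a $k$-plane through the origin, restricted to $X$, then some positive kernel $L$ has $\train(L,y)=0$ and $\test_\beta(L,y)\geq cJ^{-1/2-\beta/k}$.\label{item:flat}
\end{enumerate}
\end{theorem}

By \ref{item:all}, for $\nu<2$ the test error bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:ood} are optimal over $\mathcal{R}(k,A)$, up to constants independent of $n$ and $J$.
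No fixed design of the training inputs does better than random fields.
This is a statement about the whole class, and a learner that exploits further smoothness may do better on a subclass.
By \ref{item:flat}, however, such a gain cannot come from positivity alone, even for the Euclidean Radon and ray transforms.

Part \ref{item:linear} gives an exponential separation.
For $\nu<2$, a positive kernel reaches test error $n^{-\alpha}$ with $O(n^{k+1})$ samples.
Once $n$ is large, a linear learner needs more than $e^n$.

\takeaway{Second}{The cost of learning integral geometry is linear in the ambient dimension for attention kernels, and exponential for linear methods.}

\section{Stability under Noise}

An unregularized model of unlimited size might be expected to fit the noise.
Positivity prevents this as well.

\begin{theorem}\label{thm:noise}
In the setting of Theorem~\ref{thm:main}, let $k\geq1$, and fix $R\in\mathcal{R}(k,A)$, $y\in Y$, and $s>0$.
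Suppose we observe $v_j=Ru_j(y)+\eta_j$, where $\eta\in\RR^J$ is independent of the inputs and $|\eta|^2\leq J\varsigma^2$ for some $0<\varsigma\leq1$.
With probability at least $1-e^{-J/64}-e^{-s^2/2}$, the following holds for all $\delta\geq0$.
Every positive kernel with
\begin{equation}\label{eq:fit}
\frac1J\sum_j|Lu_j(y)-v_j|^2\leq\frac1J\sum_j|Ru_j(y)-v_j|^2+\delta^2
\end{equation}
satisfies
\begin{equation*}
\test_\nu(L,y)\leq C\bigg(\delta+h^\alpha+\Big(\frac{\varsigma^2n_\nu}{J}\Big)^{\frac{\alpha}{2\alpha+k}}+\frac{\varsigma s}{\sqrt J}\bigg).
\end{equation*}
\end{theorem}

Since $R$ is itself positive, \eqref{eq:fit} holds whenever the loss of $L$ is within $\delta^2$ of its infimum over positive kernels.
The exponent $\alpha/(2\alpha+k)$ is the familiar one from nonparametric regression in dimension $k$, and it is obtained without a penalty or early stopping.

\section{Training by Gradient Flow}

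It remains to show that a small training error can be reached.
We do so for a factorized softmax kernel whose keys are the training inputs.
Put $\psi(x)=(u_1(x),\dots,u_J(x))$, and for a query $\theta=\theta(y)\in\RR^J$ define
\begin{equation*}
S_\theta u=\int_X e^{\langle\theta,\psi(x)\rangle}u(x)\,dx,
\qquad
\mathcal{E}(\theta)=\frac12\sum_{j=1}^J|S_\theta u_j-Ru_j(y)|^2.
\end{equation*}
This is \eqref{eq:attention} with $F(y,x)=\langle\theta(y),\psi(x)\rangle$ and with $w(y)$ equal to the denominator.
The loss $\mathcal{E}$ is in general not convex.

\begin{theorem}\label{thm:flow}
Let $R\in\mathcal{R}(k,A)$ with $k\geq1$, and fix $y$ with $\mu_y\neq0$.
Almost surely in the Mat\'ern inputs, $\mathcal{E}$ has a unique zero $\theta^*$.
The gradient flow $\dot\theta=-\nabla\mathcal{E}(\theta)$ converges to $\theta^*$ from every initialization, and the loss decays exponentially in time.
\end{theorem}

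By Theorem~\ref{thm:main}, the trained kernel has test error at most $Ch^\alpha$ with high probability.
It is the maximum entropy solution of the moment constraints, an estimator long known to favor concentrated nonnegative objects~\cite{nearlyblack}.
The decay rate depends on the data and the initialization, and we do not claim a running time polynomial in $n$.

\takeaway{Third}{Minimizing the mean-squared error, with no regularizer, reaches the optimal rate.}

\section{Conclusion}

We have shown that attention kernels learn operators with unknown, low-dimensional geometry because their weights are nonnegative.
For Mat\'ern inputs with $\nu<2$, every interpolating kernel achieves the optimal error $(n/J)^{1/2+\nu/k}$.
Since the result treats all positive kernels alike, it does not explain why levelset kernels outperform softmax kernels in~\cite{source}.
That difference may lie in the training error they reach or in a preference for smooth fibers.
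We also leave open the optimal power of $n$ for $\nu\geq2$, operators with oscillating amplitudes, and attention weights that depend on the test input.

\appendix

\section{Proof of Lemma~\ref{lem:local}}

Throughout the appendices, $c$ and $C$ depend only on $(\nu,k,A)$, and on $\beta$ where it appears.
They never depend on $n$ or $J$.
We write
\begin{equation*}
Q_t(\sigma)=\iint e^{-t|x-x'|^2}d\sigma(x)\,d\sigma(x')\geq0,
\qquad\text{so that}\qquad
\|\sigma\|_\nu^2=\int_0^\infty Q_t(\sigma)m_\nu(t)\,dt.
\end{equation*}
We use the following consequence of Dudley's inequality and Gaussian concentration~\cite[Section~8.1]{vershynin}.
Let $(Z_x)$ be a continuous centered Gaussian process on a compact set, with standard deviations at most $\Delta$.
Suppose that for some $d\geq1$ and every $\epsilon\in(0,1]$, the set is covered by $(C_0/\epsilon)^d$ balls of radius $\epsilon\Delta$ in the $L^2$ metric of the process.
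Then, for $q\geq1$,
\begin{equation}\label{eq:dudley}
\big(\EE\sup_x|Z_x|^q\big)^{1/q}\leq C(C_0,q)\,\Delta\sqrt d.
\end{equation}

Put $D=2k+2$, and let $g$ be a $D\times n$ matrix of independent standard normal variables.
The next lemma is a version of the nearest-neighbor-preserving embedding of Indyk and Naor~\cite{indyknaor}.

\begin{lemma}\label{lem:project}
There is a constant $c_0=c_0(k,A)\in(0,1)$ such that, if $G\subset X$ is a nonempty closed set satisfying condition~\ref{item:pack} and $\dist(x,G)\geq r>0$, then $\PP\{\dist(gx,gG)\leq c_0r\}\leq1/4$.
\end{lemma}

\begin{proof}
For $i\geq0$, put $s_i=2^ir$ and $\epsilon_i=c_02^{-i}$, so that $\epsilon_is_i=c_0r$.
The sets $G_i=\{x'\in G:s_i\leq|x'-x|\leq2s_i\}$ cover $G$.
Let $N_i$ be a maximal $c_0r$-separated subset of $G_i$, which has at most $A(2/\epsilon_i)^k$ points.

Suppose $|g(x'-x)|\leq c_0r$ for some $x'\in G_i$, and take $z\in N_i$ with $|x'-z|\leq c_0r$.
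Since $c_0r\leq\sqrt{\epsilon_i}s_i$, at least one of the following holds:
\begin{equation*}
|g(z-x)|\leq2\sqrt{\epsilon_i}s_i,
\qquad
\sup_{x''\in G\cap B(z,c_0r)}|g(x''-z)|\geq\sqrt{\epsilon_i}s_i=\frac{c_0r}{\sqrt{\epsilon_i}}.
\end{equation*}
For fixed $z$, the first event has probability at most $C\epsilon_i^{D/2}$, because $|z-x|\geq s_i$.
By condition~\ref{item:pack} and \eqref{eq:dudley}, applied to each row of $g$, the supremum has $D$th moment at most $C(c_0r)^D$.
Hence the second event also has probability at most $C\epsilon_i^{D/2}$.
Summing over $z$ and $i$ gives $C\sum_i\epsilon_i^{D/2-k}=2Cc_0$, where $C$ does not depend on $c_0$.
We take $c_0$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
\emph{Step 1: low frequencies.}
Put $\tilde\sigma=e^{-|x|^2}\sigma$, which is again nonnegative off $G$.
We have
\begin{equation*}
e^{-(t+1)|x-x'|^2}=e^{-|x|^2}e^{-|x'|^2}e^{-t|x-x'|^2}\big(1+(e^{2\langle x,x'\rangle}-1)\big).
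\end{equation*}
The kernel $e^{2\langle x,x'\rangle}-1$ is positive semidefinite, so the Schur product theorem gives $Q_{t+1}(\sigma)\geq Q_t(\tilde\sigma)$.
Since $m_\nu(t+1)\geq c(1+t)^{-\nu-1}$,
\begin{equation}\label{eq:shift}
\int_0^\infty Q_t(\tilde\sigma)(1+t)^{-\nu-1}dt\leq C\|\sigma\|_\nu^2.
\end{equation}

\emph{Step 2: projection.}
We express the radial kernel as an average over projections, as is done for fast kernel summation in~\cite{hertrich}.
Let $\pi_g$ be the pushforward of $\tilde\sigma$ by $g$.
Its Fourier transform satisfies $\EE|\widehat{\pi_g}(\xi)|^2=Q_{|\xi|^2/2}(\tilde\sigma)$.
Fix a smooth $\phi\geq0$ on $\RR^D$ with integral one and support in $B(0,c_0/2)$.
For dyadic $r\leq1$, put
\begin{equation*}
F_r(w)=\int_X\phi\Big(\frac{w-gx}{r}\Big)d\tilde\sigma(x),\qquad w\in\RR^D.
\end{equation*}
Then $\widehat{F_r}(\xi)=r^D\widehat\phi(r\xi)\widehat{\pi_g}(\xi)$, and the rapid decay of $\widehat\phi$ gives $\sum_r r^{2\nu+D}|\widehat\phi(r\xi)|^2\leq C(1+|\xi|^2)^{-\nu-D/2}$.
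By Plancherel's theorem, polar coordinates with $t=|\xi|^2/2$, and \eqref{eq:shift},
\begin{equation}\label{eq:sliced}
\EE\sum_r r^{2\nu-D}\|F_r\|_{L^2}^2
\leq C\int_0^\infty Q_t(\tilde\sigma)\frac{t^{D/2-1}}{(1+t)^{\nu+D/2}}\,dt
\leq C\|\sigma\|_\nu^2.
\end{equation}

\emph{Step 3: positivity.}
Define
\begin{equation*}
W_a^g=\big\{x\in W_a:\dist(gx,gG)>c_0r_a,\ |g(x-z_a)|\leq8\sqrt D\,r_a\big\}.
\end{equation*}
By Lemma~\ref{lem:project} and Chebyshev's inequality, each $x\in W_a$ lies in $W_a^g$ with probability at least $1/2$.
Thus $\EE\tilde\sigma(W_a^g)\geq\sigma(W_a)/(2e)$.

Let $f_a(w)=\int_{W_a^g}\phi((w-gx)/r_a)\,d\tilde\sigma(x)$.
This function is nonnegative, has integral $r_a^D\tilde\sigma(W_a^g)$, and is supported in a ball of radius $Cr_a$.
By the Cauchy--Schwarz inequality,
\begin{equation*}
\tilde\sigma(W_a^g)^2\leq Cr_a^{-D}\|f_a\|_{L^2}^2.
\end{equation*}
If $f_a(w)>0$ for some $a$ with $r_a=r$, then $\dist(w,gG)>c_0r/2$, so $G$ does not contribute to $F_r(w)$.
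As $\tilde\sigma\geq0$ off $G$ and the sets $W_a$ are disjoint, this gives $F_r(w)\geq\sum_{a:r_a=r}f_a(w)$.
Hence $\sum_{a:r_a=r}f_a^2\leq F_r^2$ everywhere.
By Jensen's inequality and \eqref{eq:sliced},
\begin{equation*}
\sum_a r_a^{2\nu}\sigma(W_a)^2
\leq C\,\EE\sum_a r_a^{2\nu}\tilde\sigma(W_a^g)^2
\leq C\,\EE\sum_r r^{2\nu-D}\|F_r\|_{L^2}^2
\leq C\|\sigma\|_\nu^2.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We place every large error $\sigma$, after normalization, in one of a finite number of sets of small Gaussian width.
We then show that the training data controls all of these sets at once.

\subsection{Tree Decomposition of the Error}

Put $r_\ell=2^{-\ell}$, and fix a maximal $r_\ell$-separated subset $\Lambda_\ell$ of $X$ for each $\ell\geq0$.
By comparing volumes, a ball of radius $sr_\ell$ contains at most $(2s+1)^n$ points of $\Lambda_\ell$.

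A \emph{tree of depth $M$} is a sequence $T=(T_0,\dots,T_M)$ with $T_\ell\subset\Lambda_\ell$ and $\#T_\ell\leq A2^{k\ell}$, such that for $\ell\geq1$ each point of $T_\ell$ is within $5r_\ell$ of $T_{\ell-1}$.
Its \emph{nodes} are the pairs $a=(\ell,z)$ with $z\in T_\ell$, for which we write $r_a=r_\ell$, $z_a=z$, and $B_a=B(z,4r_\ell)\cap X$.
The number of nodes is at most
\begin{equation*}
K_M=\sum_{\ell=0}^MA2^{k\ell}.
\end{equation*}
Given the earlier levels, $T_\ell$ consists of at most $N=A2^{k\ell}$ points chosen from at most $11^nN$ candidates.
This leaves at most $(11^ne)^N\leq e^{4nN}$ choices.
Therefore
\begin{equation}\label{eq:count}
\#\{\text{trees of depth }M\}\leq e^{4nK_M}.
\end{equation}

\begin{lemma}\label{lem:tree}
Let $(G,\mu)$ be $(k,A)$-regular, let $\rho\geq0$, and put $\sigma=\rho-\mu$.
For every $M\geq0$, there is a tree of depth $M$ and a Borel partition of $X$ into sets $W_a\subset B_a$, indexed by its nodes, such that
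\begin{equation*}
\sum_a r_a^{2\nu}|\sigma|(W_a)^2\leq C_1\big(\|\sigma\|_\nu^2+r_M^{2\alpha}\big),
\end{equation*}
where $C_1$ depends only on $(\nu,k,A)$.
\end{lemma}

\begin{proof}
Take a maximal $r_\ell$-separated subset of $G$, and form $T_\ell$ by moving each of its points to a nearest point of $\Lambda_\ell$.
Then $\#T_\ell\leq A2^{k\ell}$.
Each point of $T_\ell$ is within $r_\ell$ of $G$, and each point of $G$ is within $2r_\ell$ of $T_\ell$.
Since $r_\ell+2r_{\ell-1}=5r_\ell$, this defines a tree.

Partition $X$ into the layers
\begin{equation*}
U_\ell=\{r_\ell<\dist(\cdot,G)\leq2r_\ell\}\quad(0\leq\ell<M),
\qquad
U_M=\{\dist(\cdot,G)\leq2r_M\}.
\end{equation*}
Each point of $U_\ell$ is within $4r_\ell$ of $T_\ell$, so $U_\ell$ splits into sets $W_a\subset B_a$ indexed by the nodes of level $\ell$.
For $\ell<M$ we have $|\sigma|(W_a)=\sigma(W_a)$, and Lemma~\ref{lem:local} bounds the total contribution of these levels by $C\|\sigma\|_\nu^2$.

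For the last level, condition~\ref{item:mass} gives $\mu(X)\leq A$ and $\int e^{-t|x-x'|^2}d\mu(x')\leq Ct^{-k/2}$, so $Q_t(\mu)\leq Ct^{-k/2}$.
For $0<r\leq1$, the interval $[r^{-2},2r^{-2}]$ has $m_\nu$-measure at least $cr^{2\nu}$.
Hence it contains a $t$ for which
\begin{equation}\label{eq:onescale}
Q_t(\rho+\mu)=Q_t(\sigma+2\mu)\leq2Q_t(\sigma)+8Q_t(\mu)\leq C\big(r^{-2\nu}\|\sigma\|_\nu^2+r^k\big).
\end{equation}
Take $r=r_M$.
The sets $W_a$ of level $M$ are disjoint and have diameter at most $8r$, and $|\sigma|\leq\rho+\mu$.
The sum of $|\sigma|(W_a)^2$ over this level is therefore at most $e^{128}Q_t(\rho+\mu)$.
Multiplying by $r^{2\nu}$ completes the proof.
\end{proof}

\subsection{Gaussian Width of a Tree}

For a tree $T$, let $S_T$ be the set of measures $\sigma=\sum_a\sigma_a$, with $\sigma_a$ supported in $B_a$, such that
\begin{equation*}
\|\sigma\|_\nu=1,\qquad\sum_a r_a^{2\nu}\|\sigma_a\|_{\mathrm{TV}}^2\leq2C_1.
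\end{equation*}
By Lemma~\ref{lem:tree}, every error $\sigma=\rho-\mu$ satisfies
\begin{equation}\label{eq:member}
\|\sigma\|_\nu\geq r_M^\alpha
\quad\Longrightarrow\quad
\sigma/\|\sigma\|_\nu\in S_T\text{ for some tree $T$ of depth $M$}.
\end{equation}

\begin{lemma}\label{lem:width}
Let $u$ be a Mat\'ern field of smoothness $\nu$.
For every tree $T$ of depth $M$ with $S_T\neq\emptyset$,
\begin{equation*}
w(S_T):=\EE\sup_{\sigma\in S_T}\sigma(u)\leq C\sqrt{n_\nu K_M}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal{H}$ be the real $L^2$ space of functions of $(t,\gamma)$, where $t$ has density $m_\nu$ and $\gamma$ is an independent standard normal vector in $\RR^n$.
Put $\omega=\sqrt{2t}\,\gamma$ and $\Phi(x)=\cas\langle\omega,x\rangle\in\mathcal{H}$, where $\cas=\cos+\sin$.
The identity $\cas a\cas b=\cos(a-b)+\sin(a+b)$ and \eqref{eq:matern} give $\langle\Phi(x),\Phi(x')\rangle_{\mathcal{H}}=\kappa_\nu(x,x')$.
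We may thus take $u(x)=\mathcal{W}(\Phi(x))$, where $\mathcal{W}$ is an isonormal Gaussian process on $\mathcal{H}$.

Put $p=\lfloor\nu\rfloor$ and $b=\min\{\nu,1\}/2$.
Fix a node $a$, and abbreviate $r=r_a$ and $z=z_a$.
For $t\leq r^{-2}$, let $P_a(x)$ be the Taylor polynomial of degree $p$ of $x\mapsto\cas\langle\omega,x\rangle$ at $z$.
For $t>r^{-2}$, let $P_a(x)=0$.
We claim that $E_a=\Phi-P_a$ satisfies
\begin{equation}\label{eq:remainder}
\|E_a(x)\|_{\mathcal{H}}\leq Cr^\nu,
\qquad
\|E_a(x)-E_a(x')\|_{\mathcal{H}}\leq Cr^\nu\big(|x-x'|/r\big)^b,
\qquad x,x'\in B_a.
\end{equation}

For $t\leq r^{-2}$ we have $E_a(z)=0$, and Taylor's theorem in one variable gives
\begin{equation*}
|E_a(x)-E_a(x')|\leq\sqrt2\,|\langle\omega,x-x'\rangle|\,\big(|\langle\omega,x-z\rangle|+|\langle\omega,x'-z\rangle|\big)^p.
\end{equation*}
Only one-dimensional projections of $\gamma$ appear, so the mean square in $\gamma$ is at most $Ct^{p+1}r^{2p}|x-x'|^2$.
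Since $p+1>\nu$, its integral against $m_\nu$ over $t\leq r^{-2}$ is at most $Cr^{2\nu}(|x-x'|/r)^2$.

For $t>r^{-2}$, the mean square of $E_a(x)$ is one, and that of $E_a(x)-E_a(x')$ is
\begin{equation*}
2\big(1-e^{-t|x-x'|^2}\big)\leq2\big(t|x-x'|^2\big)^b.
\end{equation*}
Since $b<\nu$, their integrals over this range are at most $Cr^{2\nu}$ and $Cr^{2\nu}(|x-x'|/r)^{2b}$.
This proves \eqref{eq:remainder}.

Let $V\subset\mathcal{H}$ be the span of the coefficients of all the polynomials $P_a$, and let $\Pi$ be the orthogonal projection onto $V$.
Then $\dim V\leq\binom{n+p}{p}K_M\leq Cn_\nu K_M$.
Write $u=u'+u''$, where $u'(x)=\mathcal{W}(\Pi\Phi(x))$.
Both parts have continuous paths.
Let $\zeta$ be the vector of values of $\mathcal{W}$ on an orthonormal basis of $V$.
For $\sigma\in S_T$,
\begin{equation*}
\sigma(u')\leq|\zeta|\,\Big\|\int\Phi\,d\sigma\Big\|_{\mathcal{H}}=|\zeta|,
\qquad
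\EE|\zeta|\leq\sqrt{\dim V}.
\end{equation*}

On $B_a$ we have $u''(x)=\mathcal{W}((I-\Pi)E_a(x))$.
As $I-\Pi$ is a contraction, the standard deviations and increments of $u''$ obey the bounds \eqref{eq:remainder}.
The set $B_a$ is covered by $(9\epsilon^{-1/b})^n$ Euclidean balls of radius $\epsilon^{1/b}r_a$.
Hence \eqref{eq:dudley}, with $d=n/b$, shows that $\xi_a=r_a^{-\nu}\sup_{B_a}|u''|$ has $\EE\xi_a^2\leq Cn$.
For $\sigma\in S_T$,
\begin{equation*}
\sigma(u'')\leq\sum_a r_a^\nu\|\sigma_a\|_{\mathrm{TV}}\,\xi_a\leq\sqrt{2C_1}\Big(\sum_a\xi_a^2\Big)^{1/2},
\end{equation*}
and the right side has expectation at most $C\sqrt{nK_M}$.
\end{proof}

\subsection{Uniform Recovery}

Let $S$ be a set of measures that is bounded in total variation and on which $\|\sigma\|_\nu=1$.
For $s>0$, Gaussian concentration and Gordon's escape theorem~\cite{gordon}, \cite[Theorem~9.21]{foucart} give
\begin{align}
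\PP\Big\{\sup_{\sigma\in S}\sigma(u)>w(S)+s\Big\}&\leq e^{-s^2/2},\label{eq:borell}\\
\PP\Big\{\inf_{\sigma\in S}\sqrt J\,\|\sigma\|_{\mathrm{tr}}<\sqrt{J-1}-w(S)-s\Big\}&\leq e^{-s^2/2}.\label{eq:gordon}
\end{align}
For finite $S$, these are the usual statements for unit vectors in Euclidean space.
The general case follows by exhausting a countable weak-$*$ dense subset of $S$, since the fields are continuous.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_1>0$ be small, and let $M$ be the largest integer with $n_\nu K_M\leq c_1J$.
Since $J\geq Cn_\nu$, we may assume $M\geq0$ and $J\geq5$.
By Lemma~\ref{lem:width}, we can choose $c_1$ so that $w(S_T)\leq\sqrt J/8$ for every tree of depth $M$, and $4nK_M\leq J/64$.

Apply \eqref{eq:gordon} with $s=\sqrt J/4$ to each $S_T$, and take a union bound using \eqref{eq:count}.
With probability at least $1-e^{J/64-J/32}$, we have $\|\sigma\|_{\mathrm{tr}}\geq\frac78-\frac18-\frac14=\frac12$ on every $S_T$.
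This event depends only on the inputs.
On it, \eqref{eq:member} shows that every error $\sigma=\rho_y-\mu_y$ satisfies
\begin{equation}\label{eq:dichotomy}
\|\sigma\|_\nu<r_M^\alpha\qquad\text{or}\qquad\|\sigma\|_\nu\leq2\|\sigma\|_{\mathrm{tr}}.
\end{equation}
Finally, $n_\nu K_{M+1}>c_1J$ by maximality.
We have $K_{M+1}\leq Cr_M^{-k}$ for $k\geq1$, and $K_{M+1}=A(M+2)$ for $k=0$.
In both cases $r_M\leq Ch$, with $h$ as in \eqref{eq:resolution}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ood}]
Here $\|\sigma\|_\nu\leq Ch^\alpha$ and $h\leq1$.
For $t\leq2h^{-2}$ we have $m_\beta(t)\leq Ch^{2\beta-2\nu}m_\nu(t)$, so this range contributes at most $Ch^{2\beta+k}$ to $\|\sigma\|_\beta^2$.
Since $\rho+\mu\geq0$, the quantity $Q_t(\rho+\mu)$ is nonincreasing in $t$.
Thus \eqref{eq:onescale}, with $r=h$, gives $Q_t(\sigma)\leq Q_t(\rho+\mu)\leq Ch^k$ for $t\geq2h^{-2}$.
This range has $m_\beta$-measure at most $Ch^{2\beta}$, which proves the first bound.

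For the second, use the layers in the proof of Lemma~\ref{lem:tree}, with depth large enough that the last layer lies within distance $r$ of $G$.
Every other layer $U_\ell$ is a union of at most $Ar_\ell^{-k}$ sets $W_a$.
Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality give $\rho(U_\ell)\leq Cr_\ell^{-\alpha}\|\sigma\|_\nu$.
We sum over the levels with $2r_\ell>r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Write $\RR^n=\RR^k\times\RR^{n-k}$.
For an integer $q\geq1$, divide $I=[0,1/(2\sqrt k)]^k$ into $K=q^k$ cubes $I_i$ of side $s=1/(2\sqrt kq)$.
Let $I_i'$ be the cube concentric with $I_i$ of side $s/2$.
The graph of a $1$-Lipschitz map $I\to B(0,1/2)\subset\RR^{n-k}$ lies in $X$.
It is $(k,4^k)$-regular when equipped with the pushforward of any measure on $I$ of density at most one.
In \ref{item:all} and \ref{item:linear}, the operator uses the same such fiber at every point of $Y$.
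Constants in this section depend only on $(\beta,k)$.

\begin{proof}[Proof of \ref{item:all}]
Let $q$ be the smallest even integer with $(n-k)K/2>J$.
Since $J\geq n$ and $n-k\geq n/(k+1)$, we have $s\geq c(n/J)^{1/k}$.
Choose smooth functions $0\leq\chi_i\leq1$ supported in $I_i$, equal to one on $I_i'$, with $|\nabla\chi_i|\leq C/s$.
For $\theta=(\theta_1,\dots,\theta_K)$ with each $\theta_i$ in the unit ball of $\RR^{n-k}$, put $b_\theta=c_2s\sum_i\chi_i\theta_i$.
Here $c_2\leq1/4$ is chosen so that $b_\theta$ is $1$-Lipschitz.
Let $\mu_\theta$ be the pushforward of Lebesgue measure on $I$ to the graph of $b_\theta$.

Let $P$ be a nonzero $\RR^{n-k}$-valued polynomial in one variable of degree less than $K/2$.
It has fewer than $K/2$ zeros, so the $(K/2)$th largest of $|P(1)|,\dots,|P(K)|$ is a positive number $\lambda(P)$.
Define
\begin{equation*}
\theta_i(P)=\frac{P(i)}{\max\{|P(i)|,\lambda(P)\}}.
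\end{equation*}
The map $P\mapsto\theta(P)$ is odd and continuous, and $|\theta_i(P)|=1$ for at least $K/2$ indices.
The polynomials form a space of dimension $(n-k)K/2>J$.
By the Borsuk--Ulam theorem, the odd continuous map
\begin{equation*}
P\mapsto\big(\mu_{\theta(P)}(u_j)-\mu_{-\theta(P)}(u_j)\big)_{j=1}^J
\end{equation*}
vanishes somewhere on its unit sphere.
For the resulting $\theta$, the measures $\mu_\theta$ and $\mu_{-\theta}$ produce the same data.

It remains to separate them.
Let $G$ be the graph of $-b_\theta$, and let $r\in(c_2s/2,c_2s]$ be dyadic.
For each $i$ with $|\theta_i|=1$, let $W_i$ be the graph of $b_\theta$ over the ball of radius $r$ about the center of $I_i$.
This is a flat disc of radius $r$.
Because $b_\theta$ is $1$-Lipschitz, the point $(x,b_\theta(x))$ is at distance at least $|b_\theta(x)|$ from $G$, so $\dist(W_i,G)\geq r$.
Lemma~\ref{lem:local}, with smoothness $\beta$ and $A=4^k$, gives
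\begin{equation*}
\|\mu_\theta-\mu_{-\theta}\|_\beta^2\geq cKr^{2\beta+2k}\geq cs^{2\beta+k}.
\end{equation*}
The learner returns the same predictor for both operators, so it errs by at least $\frac12\|\mu_\theta-\mu_{-\theta}\|_\beta$ on one of them.
\end{proof}

The other two parts use a bound on a Gram matrix.
Let $z_1,\dots,z_N\in B(0,1/2)\subset\RR^{n-k}$ be $s$-separated, and let $e_{il}$ be $k$-dimensional Lebesgue measure on $I_i'\times\{z_l\}$.
Put $t_0=C_2s^{-2}\log(2N)$, with $C_2=C_2(k)$ large.
We claim that
\begin{equation}\label{eq:gram}
\Big\|\sum_{i,l}a_{il}e_{il}\Big\|_\beta^2\geq\gamma_0\sum_{i,l}a_{il}^2,
\qquad
\gamma_0=cs^kt_0^{-\beta-k/2}.
\end{equation}
Indeed, the Gram matrix of the $e_{il}$ for $Q_t$ is a tensor product of a $K\times K$ matrix and an $N\times N$ matrix.
Let $t\geq t_0$.
The second factor has unit diagonal and off-diagonal row sums at most $Ne^{-ts^2}\leq1/2$.
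The first has diagonal entries at least $cs^kt^{-k/2}$.
Its off-diagonal row sums are at most $s^k\int_{|x|\geq s/2}e^{-t|x|^2}dx$, which is less than half of that when $C_2$ is large.
The least eigenvalue of the product is thus at least $cs^kt^{-k/2}$.
Integrating against $m_\beta$ over $t\geq t_0$ gives \eqref{eq:gram}.

\begin{proof}[Proof of \ref{item:linear}]
Take $q=\lceil(2J)^{1/n}\rceil$ and $N=\lceil2J/K\rceil\leq\min\{q^{n-k},2J\}$.
A maximal $1/(2q)$-separated subset of $B(0,1/2)\subset\RR^{n-k}$ has at least $q^{n-k}$ points, so the points $z_l$ exist.

Regard each measure $\mu$ as the random variable $\mu(u)$, where $u$ is the test field.
The square-integrable predictions of a linear learner at $y$ lie in a fixed subspace $V$ of $L^2$ with $\dim V\leq J$.
By \eqref{eq:gram}, the operator $\sum e_{il}\otimes e_{il}$ has $KN\geq2J$ eigenvalues of size at least $\gamma_0$.
Therefore
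\begin{equation*}
\sum_{i,l}\dist(e_{il},V)^2\geq\gamma_0(KN-J)\geq\gamma_0KN/2.
\end{equation*}
Choose $l$ with $\sum_i\dist(e_{il},V)^2\geq\gamma_0K/2$.
Let $\mu=\sum_i\varepsilon_ie_{il}$, where the $\varepsilon_i$ are independent and uniform on $\{0,1\}$.
Then $\EE_\varepsilon\dist(\mu,V)^2\geq\gamma_0K/8\geq ct_0^{-\beta-k/2}$.
Since $t_0\leq CJ^{2/n}\log(2J)$, some choice of $\varepsilon$ gives the claim.
\end{proof}

\begin{proof}[Proof of \ref{item:flat}]
After a rotation, the plane is $\RR^k\times\{0\}$.
Take $N=1$, $z_1=0$, and $q=\lceil(2J)^{1/k}\rceil$.
An extreme point $a$ of the polytope
\begin{equation*}
\Big\{a\in[-1,1]^K:\sum_ia_ie_{i1}(u_j)=0\text{ for }j=1,\dots,J\Big\}
\end{equation*}
has at least $K-J\geq K/2$ entries equal to $\pm1$.
The measure $\rho_y=\mu_y+\sum_ia_ie_{i1}$ is nonnegative and fits the data.
By \eqref{eq:gram}, $\|\rho_y-\mu_y\|_\beta^2\geq cs^{2\beta+k}\geq cJ^{-1-2\beta/k}$.
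\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Condition on $\eta$.
If $\eta=0$, the claim follows from Theorem~\ref{thm:main}.
Otherwise $\tilde u=|\eta|^{-1}\sum_j\eta_ju_j$ is a Mat\'ern field, and expanding \eqref{eq:fit} gives
\begin{equation}\label{eq:basic}
\|\sigma\|_{\mathrm{tr}}^2\leq\delta^2+\frac{2|\eta|}{J}\sigma(\tilde u).
\end{equation}
Put $h_*=(\varsigma^2n_\nu/J)^{1/(2\alpha+k)}\leq1$.
Let $M$ be as in the proof of Theorem~\ref{thm:main}, and let $M'$ be the largest integer in $[0,M]$ with $r_{M'}\geq h_*$.
Then $r_{M'}\leq\max\{r_M,2h_*\}$ and $K_{M'}\leq Ch_*^{-k}$.

Apply \eqref{eq:borell}, with deviation $\sqrt{8nK_{M'}}+s$, to each tree of depth $M'$.
By \eqref{eq:count} and Lemma~\ref{lem:width}, with probability at least $1-e^{-s^2/2}$ we have $\sigma(\tilde u)\leq C\sqrt{n_\nu K_{M'}}+s$ on all the corresponding sets $S_T$.
Assume this event and that of Theorem~\ref{thm:main}.

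If $\|\sigma\|_\nu<r_{M'}^\alpha$, we are done.
If not, \eqref{eq:member}, \eqref{eq:dichotomy}, and \eqref{eq:basic} give
\begin{equation*}
\frac14\|\sigma\|_\nu^2
\leq\delta^2+\frac{2\varsigma}{\sqrt J}\Big(C\sqrt{n_\nu h_*^{-k}}+s\Big)\|\sigma\|_\nu
=\delta^2+2\Big(Ch_*^\alpha+\frac{\varsigma s}{\sqrt J}\Big)\|\sigma\|_\nu.
\end{equation*}
Solving this quadratic inequality proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}

\begin{proof}
Since $k\geq1$, the measure $\mu=\mu_y$ has no atoms, so its support contains $J$ distinct points $x_i$.
The Mat\'ern covariance is strictly positive definite, so the matrix $(u_j(x_i))$ is almost surely invertible.
Thus, for every $\theta\neq0$, the function $v_\theta=\langle\theta,\psi\rangle$ does not vanish identically on $\supp\mu$.
Define
\begin{equation*}
\Psi(\theta)=\int_Xe^{v_\theta}dx-\mu(v_\theta),
\qquad
H(\theta)=\nabla^2\Psi(\theta)=\int_X\psi\psi^\top e^{v_\theta}dx.
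\end{equation*}
Then $H$ is positive definite and $\mathcal{E}=\frac12|\nabla\Psi|^2$.

The function $\Psi$ tends to infinity along each ray $\{\tau\theta:\tau\geq0\}$ with $\theta\neq0$.
Indeed, if $v_\theta$ is positive somewhere, the first term grows exponentially in $\tau$.
If not, then $\mu(v_\theta)<0$ and the second term grows linearly.
Being strictly convex, $\Psi$ therefore has compact sublevel sets and a unique critical point $\theta^*$, which is the unique zero of $\mathcal{E}$.

The flow is $\dot\theta=-H\nabla\Psi$, so $\dot\Psi=-\langle\nabla\Psi,H\nabla\Psi\rangle\leq0$.
The trajectory stays in a compact sublevel set of $\Psi$, on which $H\succeq\lambda_0I$ for some $\lambda_0>0$.
Consequently, $\dot{\mathcal{E}}=-|H\nabla\Psi|^2\leq-2\lambda_0^2\mathcal{E}$.
The loss decays exponentially, and compactness gives $\theta\to\theta^*$.
\end{proof}

\end{document}
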